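# THE LATENT-CODE SPECTRUM FROM A SIGN FLIP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Combining support labels can save exponentially many examples in in-context prediction. For latent parity tasks of rank $r$, Anonymous (2027) determine the optimal risk at every order of label interaction. They deduce that $O(r)$ supports suffice for Bayes prediction, while additive prediction requires $\Theta(2^r)$. We give a simpler proof of their whole theorem. If a set of supports does not span the query, a shift of the hidden task fixes their labels and negates the query label. This symmetry identifies the best predictor of every order at once, and a count of the same shifts bounds the Bayes risk. The proof uses no Fourier expansion, no orthogonality relations between characters, and no description of the conditional law of the labels.

## 1 INTRODUCTION

An in-context learner predicts a query label from labelled support examples. Some predictors add up one contribution per label, while others let labels interact. The main theorem of Anonymous (2027, Theorem 6) measures the value of such interaction on latent parity tasks. When each term of a predictor may involve at most $q$ labels, the optimal risk equals the probability that no set of at most $q$ support inputs sums to the query.

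The original proof has two parts. A pairing of hidden tasks finds the Bayes predictor. Fourier analysis on the code of attainable label vectors then projects that predictor onto each order. This raises a question: *is the second tool needed?*

It is not. The pairing appears to stop working once the supports span the query, because no shift can then negate the query label and fix all the others. But orthogonality to a sum can be checked one term at a time, and each term may use its own shift. The resulting proof has three features:

- **One argument for every order.** We project the query label directly. The Bayes predictor is the case $q=n$, so it needs no separate derivation (Appendices A.1–A.2).
- **No analysis of dependence among the labels.** Each term of a predictor remains an arbitrary function. We never expand it, and never ask which label vectors occur or which label products coincide.
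- **The full statement, with explicit constants.** Counting shifts gives $R^\star\le 2^{r-n-1}$, which is half the bound in the original statement (Appendix A.3).

## 2 RELATED WORK

**The latent-code theorem.** The model, the hierarchy and the theorem are due to Anonymous (2027). Their Appendices D.2–D.3 contain the only earlier proof of the full statement that we know. They use the sign flip for the complete support set when the query is outside its span. Their equation (33) is equivalent to our projection formula once the Bayes predictor is known. We keep their calculation of the additive risk, and our union bound is a variant of theirs. Our contribution is to prove the projection formula first, from the flip alone.

**Linear secret sharing.** The flip is the classical privacy argument for linear secret-sharing schemes (Brickell, 1989; Karchmer & Wigderson, 1993; see Beimel, 2011). The query label plays the part of the secret, and the support labels are the shares. That privacy against small coalitions amounts to orthogonality to low-degree functions is also known (Bogdanov et al., 2016). We borrow these ideas and prove what we need from scratch.

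**Dimension bounds for linear methods.** Hsu (2025) presents a short dimension argument, going back at least to Barron (1993), that kernel methods need exponentially many examples to learn parities. In the present setting it bounds the additive risk below by $1-(n+1)2^{-r}$. This gives the fixed-risk lower bound, but it is vacuous for $n+1\ge 2^r$. It therefore yields neither the small-risk rate nor the exact spectrum.

**Functions of few coordinates.** Sums of functions of few coordinates are also studied as *low coordinate degree functions* (Hopkins, 2018; Kunisky, 2024). Under product measures they are usually analysed through Fourier or Efron–Stein decompositions (O'Donnell, 2014). We use only their definition.

## 3 LATENT CODES AND JOINT EVIDENCE

### 3.1 EPISODES AND ROUTES

Let $1\le r\le D$ and $n\ge0$. The task $z$ and the latent inputs $U_0,U_1,\dots,U_n$ are independent and uniform in $\mathbb F_2^r$. Independently of them, a matrix $G\in\mathbb F_2^{r\times D}$ of rank $r$ is drawn from an arbitrary law. This covers both fixed and freshly sampled embeddings. Set

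$$X_i=U_iG,\qquad Y_i=(-1)^{\langle z,U_i\rangle},\qquad H=(X_0,\dots,X_n).$$

Index $0$ denotes the query, and $[n]=\{1,\dots,n\}$ indexes the supports. For $S\subseteq[n]$, write $Y_S=(Y_i)_{i\in S}$. A predictor is a real function $g(H,Y_{[n]})$, and its risk is $R(g)=\mathbb E(Y_0-g)^2$. The Bayes predictor is $m=\mathbb E[Y_0\mid H,Y_{[n]}]$, with risk $R^\star$.

A set $S\subseteq[n]$ is a *route* if $X_0=\sum_{i\in S}X_i$. Let $k=k_{\min}(H)$ be the least size of a route, or $\infty$ if there is none. The empty set is a route exactly when $X_0=0$.

### 3.2 THE INTERACTION HIERARCHY

**Definition 1 (Interaction spaces; Anonymous, 2027).** For an integer $q\ge0$, let $\mathcal V_q$ be the linear span of all functions $f(H,Y_S)$ with $S\subseteq[n]$ and $|S|\le q$. Let $P_q$ be the $L^2$-orthogonal projection onto $\mathcal V_q$, and put $P_{-1}=0$. Define

$$R(\mathcal V_q)=\min_{g\in\mathcal V_q}R(g),\qquad I_q=\|(P_q-P_{q-1})m\|_2^2,\qquad \Gamma_{>q}=\|m-P_qm\|_2^2 .$$

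The probability space is finite, so these spans are already closed. The space $\mathcal V_n$ consists of all predictors. For $\epsilon\in(0,1)$, let $n_{\rm Bayes}(\epsilon)$ and $n_{\mathcal V_1}(\epsilon)$ be the least $n$ for which $R^\star\le\epsilon$ and $R(\mathcal V_1)\le\epsilon$, respectively.

## 4 EXACT SPECTRUM FROM A SIGN FLIP

### 4.1 THE THEOREM AND ITS MECHANISM

**Theorem 2 (Spectrum and support requirements; Anonymous, 2027, with explicit constants).** *The Bayes predictor equals $\prod_{i\in S}Y_i$ for every route $S$, and equals zero when there is no route. For every $q\ge0$,*

$$
\begin{aligned}
R^\star&=\Pr(k=\infty), & I_q&=\Pr(k=q),\\
R(\mathcal V_q)&=\Pr(k>q), & \Gamma_{>q}&=\Pr(q<k<\infty).
\end{aligned}\tag{1}
$$

*The Bayes and additive risks satisfy*

$$R^\star\le2^{r-n-1},\qquad R(\mathcal V_1)=(1-2^{-r})^{n+1},\tag{2}$$

*and for every $\epsilon\in(0,1)$,*

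$$n_{\rm Bayes}(\epsilon)\le r+\log_2\tfrac1\epsilon,\qquad 2^{r-1}\ln\tfrac1\epsilon-1\le n_{\mathcal V_1}(\epsilon)\le2^r\ln\tfrac1\epsilon .\tag{3}$$

*The two requirements are thus $O(r)$ and $\Theta(2^r)$ at fixed $\epsilon$. Uniformly over $r\ge1$ and $\epsilon\le e^{-2}$, they are $O(r+\log(1/\epsilon))$ and $\Theta(2^r\log(1/\epsilon))$.*

The proof rests on the formula

$$P_qY_0=Y_0\,\mathbf 1\{k\le q\}.\tag{4}$$

When $k\le q$, a shortest route computes $Y_0$ from at most $q$ labels. When $k>q$, any chosen set of at most $q$ labels can be held fixed while $Y_0$ changes sign, so no term of the predictor correlates with $Y_0$. Each quantity in (1) is then the squared norm of a sign times an indicator. Appendix A gives the complete proof.

For example, take $U_1=e_1$, $U_2=e_2$ and $U_0=e_1+e_2$. Adding $e_2$ to $z$ negates $Y_0$ and fixes $f_1(H,Y_1)$. Adding $e_1$ negates $Y_0$ and fixes $f_2(H,Y_2)$. Hence $Y_0$ is uncorrelated with $f_1+f_2$, although no shift negates $Y_0$ while fixing both support labels.

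### 4.2 WHAT DOES THE FLIP REPLACE?

Table 1: **Steps in the two proofs.** Numbers in the left column refer to Anonymous (2027).

| Original proof | Present proof |
|---|---|
| Introduce the syndrome map and label code (30), and show that the labels are uniform on that code | Not needed |
| Establish character orthogonality (31) and the minimum degree of each character (32) | Not needed |
| Check that the code and its relations do not depend on the latent basis | Not needed, since we condition on $G$ and the latent inputs |
| Pair tasks to find the Bayes predictor | Pair tasks to prove (4) for all $q$ |
| Expand functions on the sign cube and restrict the expansion to the code, obtaining (33) | Not needed |
| Relate risks to projections of $m$ (Theorem 2) | Not needed, since we project $Y_0$ itself |
| Bound the probability of rank deficiency (34) | Count the shifts already used in the pairing |

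## 5 DISCUSSION

The latent-code spectrum reflects one fact: a set of labels either determines the query label or is blind to a symmetry that reverses it. Dependence among the support labels plays no part, and so the argument does not have to describe it.

The proof also separates the assumptions. For a full-rank embedding, the identities (1) need only that $z$ be uniform and independent of $(G,U_0,\dots,U_n)$. The law of the inputs first enters in (2). Moreover, $k$ is a function of the latent inputs alone. All the quantities in (1), and the support thresholds they define, are therefore the same for every embedding law. This recovers the statistical control behind the representation experiments of Anonymous (2027).

## AI USE STATEMENT

This paper, including its proof, was written by an AI system.

## REPRODUCIBILITY STATEMENT

There are no experiments or computer calculations. Appendix A uses only the definitions of Section 3 and elementary linear algebra and probability. It relies on none of the cited results.

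## A PROOF OF THEOREM 2

### A.1 FLIPS AND THE PROJECTION FORMULA

The linear map $u\mapsto uG$ is injective, so $S$ is a route exactly when $U_0=\sum_{i\in S}U_i$. In that case $Y_0=\prod_{i\in S}Y_i$.

Call $v\in\mathbb F_2^r$ a *flip for $S$* if $\langle v,U_0\rangle=1$ and $\langle v,U_i\rangle=0$ for all $i\in S$. A set $S$ that contains no route has a flip. Indeed, $U_0$ then lies outside $\operatorname{span}\{U_i:i\in S\}$. Extend a basis of this span, together with $U_0$, to a basis of $\mathbb F_2^r$, and let $\langle v,\cdot\rangle$ read off the coefficient of $U_0$.

To prove (4), split $Y_0=Y_0\mathbf 1\{k\le q\}+Y_0\mathbf 1\{k>q\}$.

*The first term belongs to $\mathcal V_q$.* For each value of $H$ that has a route, choose one shortest route. Then

$$Y_0\mathbf 1\{k\le q\}=\sum_{|S|\le q}\mathbf 1\{S\text{ is the route chosen for }H\}\prod_{i\in S}Y_i .$$

*The second term is orthogonal to $\mathcal V_q$.* Take any $f(H,Y_S)$ with $|S|\le q$, and condition on values of $G,U_0,\dots,U_n$ for which $k>q$. The task $z$ is still uniform. The set $S$ contains no route, so it has a flip $v$. The bijection $z\mapsto z+v$ fixes $f(H,Y_S)$ and negates $Y_0$, so $Y_0f(H,Y_S)$ has conditional mean zero. Averaging gives $\mathbb E[Y_0\mathbf 1\{k>q\}f(H,Y_S)]=0$. Such functions $f$ span $\mathcal V_q$, which proves (4).

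### A.2 THE BAYES PREDICTOR AND THE SPECTRUM

Since $\mathcal V_n$ consists of all predictors, $m=P_nY_0=Y_0\mathbf 1\{k<\infty\}$. This is the stated Bayes predictor. Since $\mathcal V_q\subseteq\mathcal V_n$, we also have $P_qm=P_qY_0$. Thus (4) gives

$$
\begin{aligned}
Y_0-m&=Y_0\mathbf 1\{k=\infty\}, & (P_q-P_{q-1})m&=Y_0\mathbf 1\{k=q\},\\
Y_0-P_qY_0&=Y_0\mathbf 1\{k>q\}, & m-P_qm&=Y_0\mathbf 1\{q<k<\infty\}.
\end{aligned}
$$

Taking squared norms and using $Y_0^2=1$ proves (1).

### A.3 SUPPORT REQUIREMENTS

If $k=\infty$, then $[n]$ has a flip, which is necessarily nonzero. A fixed $v\ne0$ is a flip for $[n]$ with probability $2^{-n-1}$, because the $n+1$ bits $\langle v,U_i\rangle$ are independent and fair. Summing over $v$ gives $R^\star\le2^{r-n-1}$.

Put $p=2^{-r}$. We have $k>1$ exactly when $U_0\ne0$ and $U_i\ne U_0$ for all $i\in[n]$. This event has probability $(1-p)(1-p)^n$, which proves (2).

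It remains to solve (2) for $n$. The choice $n=r-1+\lceil\log_2(1/\epsilon)\rceil$ makes $R^\star\le\epsilon$. For the additive class,

$$n_{\mathcal V_1}(\epsilon)=\left\lceil\frac{\ln(1/\epsilon)}{-\ln(1-p)}\right\rceil-1,\qquad\text{where}\quad p\le-\ln(1-p)\le\frac p{1-p}\le2p .$$

These facts give (3). Finally, if $\epsilon\le e^{-2}$ then $2^{r-2}\ln(1/\epsilon)\ge1$, so the lower bound in (3) is at least $2^{r-2}\ln(1/\epsilon)$. This gives the uniform small-risk rate. $\square$
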